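# How Large Must a Policy Switch Be? Adversarial Reinforcement Learning with Size-Dependent Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms of Shi, Liang and Shroff for adversarial reinforcement learning with switching costs redraw the action at every state whenever they switch. We ask how much of the policy a switch really has to change. Let a switch that alters $j$ states cost $c(j)$, where $c$ is any nondecreasing subadditive function. Consider $T$ episodes with $H$ layers, $S$ states and $A$ actions, and let $W$ bound the sum over all states of the largest probability of reaching that state. Provided $W\le HA^{H-2}$, we prove that the minimax regret is
$$\tilde\Theta\Big(\min\Big\{HT,\ \big(c(\lceil HS/W\rceil)\,HWA\big)^{1/3}T^{2/3}+\sqrt{HSAT}\Big\}\Big).$$
So only one value of the cost function matters, and in the worst case it is the price of changing $H$ states. The number of switches and their total size can be minimized simultaneously. The same leading term is achievable when the transition function is unknown. Finally, approximating the minimax regret of one given MDP within a factor $S^{1/3-\epsilon}$ is NP-hard.

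## 1 Introduction

A reinforcement learning (RL) system that is already in service pays whenever its policy is replaced. Shi, Liang and Shroff [1] studied this cost in episodic Markov decision processes (MDPs) with adversarial losses and bandit feedback. Their learner deploys deterministic policies and pays $\beta$ per replacement. Their algorithm, SEEDS, has regret $\tilde O((\beta HSA)^{1/3}T^{2/3})$.

In that model, changing one state costs as much as changing all of them. SEEDS makes full use of this, since each switch draws a fresh action at all $S$ states. Yet an episode visits only $H$ states. If every altered entry of the policy must be reviewed or transmitted, the **size of a switch** matters too. This leads to our question: *how much of the policy does a switch have to change?*

One goal is to explore with small switches. With random transitions, a policy cannot be identified with a single path, so it is unclear which few entries to edit. Keeping the other entries also correlates successive policies, which can inflate the variance of the loss estimates.

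The other goal is to determine what a large switch buys. When the transitions spread the learner over many states, one switch starts many experiments at once. The answer should therefore depend on the transition function, and one might expect a trade-off between switching rarely and changing little.

### 1.1 Our Contributions

The notation $\tilde O,\tilde\Omega,\tilde\Theta$ suppresses factors polylogarithmic in $S,A,T$. The total reachability $W\in[H,S]$ is defined in Sec. 3.

**First**, we prove a lower bound for every nondecreasing subadditive cost function, using one transition function for all of them (Theorem 1). It implies lower bounds on both the number and the total size of the switches (Theorem 2).

**Second**, we give an algorithm, SWEEP, that matches these bounds (Theorems 3 and 4). It uses the observation that any number of independent policies with a prescribed mean occupancy measure can be drawn and then visited with at most $SA$ edits in total. The table gives the coefficient $X$ in the leading term $X^{1/3}T^{2/3}$.

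| Cost of changing $j$ states | Analysis of SEEDS | This paper (tight) |
|---|---|---|
| global, $\beta\mathbf 1\{j>0\}$ | $\beta HSA$ | $\beta HWA$ |
| local, $\lambda j$ | $\lambda HS^2A$ | $\lambda H^2SA$ |
| general, $c(j)$ | $c(S)HSA$ | $c(\lceil HS/W\rceil)HWA$ |

The first row also shows that the lower bound stated in [1] needs an extra hypothesis (Remark 1).

**Third**, we obtain the same leading term, in expectation, for unknown transitions (Theorem 5). For the global cost, this removes the factor $H^{1/3}$ left open in [1].

**Fourth**, we show that tightness over classes of MDPs cannot be upgraded to an efficiently computable formula for each MDP, unless P = NP. The minimax regret of a two-layer MDP can encode the independence number of a graph (Theorem 6).

## 2 Related Work

**Switching costs:** For adversarial bandits, batching gives regret of order $T^{2/3}$ [5]. The multi-scale random walk of Dekel et al. [4] shows that this exponent is optimal, and our lower bounds use their walk. Gan [6] recently determined the logarithmic factor. Gan's algorithm rotates a two-arm schedule at random within each block, and we use a similar rotation. Costs that depend on the size of a move have been studied for metric bandits [7] and combinatorial bandits [8]. Ordering a batch along a short tour appears in Bayesian optimization [9]. With feedback graphs, the coefficient of $T^{2/3}$ is governed by the domination number [10]. These works do not have random state transitions.

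**Static MDPs:** Bai et al. [2] introduced the local switching cost for a fixed loss distribution. Qiao et al. [11] pointed out that lower bounds for the local cost do not transfer to the global cost. Our parameter $W$ is a state-level version of the cumulative reachability of Xie et al. [12], summed over layers. Feinberg and Rothblum [3] showed that an occupancy measure splits into a sequence of deterministic policies in which neighbors differ at one state. Lemma 1 is a layered form of their result.

**Adversarial MDPs:** We use mirror descent over occupancy measures [13], its extension to confidence sets [14], and upper occupancy bounds [15]. Without switching costs, the regret for unknown transitions has recently been reduced to $\tilde O(H\sqrt{SAT})$ for large $T$ [16, 17]. With switching costs, the closest work is [1]. We know of no earlier bound for adversarial MDPs that accounts for the size of a switch.

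## 3 Problem Formulation

The state space $\mathcal S$ consists of disjoint layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$, with sizes $S_h$ summing to $S$. They are followed by a terminal layer $\{s_H\}$, so $S_H=1$. The action set is $\mathcal A=\{1,\dots,A\}$ with $A\ge2$. The transition function $P$ maps each pair in layer $h$ to a distribution on layer $h+1$.

A *policy* is a deterministic map $\pi:\mathcal S\to\mathcal A$. Let $q^{\pi,P}(s,a)$ be the probability that it visits $(s,a)$. For any vector $q$, write $q(s)=\sum_aq(s,a)$. The set $\mathbb C(P)$ of occupancy measures consists of all $q\ge0$ with
$$q(s_0)=1,\qquad q(s')=\sum_{s,a}q(s,a)P(s'|s,a)\quad(s'\ne s_0).\tag{1}$$

**Adversarial losses:** The losses $l_t:\mathcal S\times\mathcal A\to[0,1]$ are arbitrary but fixed in advance. In episode $t$, the learner picks a policy $\pi_t$, possibly at random. It then sees its trajectory and the losses on that trajectory.

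**Switching costs:** The size of a switch is $d(\pi,\pi')=|\{s:\pi(s)\ne\pi'(s)\}|$. A *cost function* is a nondecreasing function $c$ on the nonnegative integers with $c(0)=0$ and $c(i+j)\le c(i)+c(j)$. Every cost function satisfies
$$c(j)\le(1+j/k)\,c(k)\qquad(j\ge0,\ k\ge1).\tag{2}$$
The regret is
$$R(T)=\underbrace{\max_{\pi}\mathbb E\sum_{t=1}^T\langle q^{\pi_t,P}-q^{\pi,P},l_t\rangle}_{R_{\rm loss}(T)}+\mathbb E\sum_{t=1}^{T-1}c\big(d(\pi_t,\pi_{t+1})\big).$$
The global cost $c(j)=\beta\mathbf 1\{j>0\}$ gives the model of [1].

**Total reachability:** Define
$$w(s)=\max_\pi q^{\pi,P}(s),\qquad W(P)=\sum_{s\in\mathcal S}w(s).$$
If actions do not affect transitions, then $W(P)=H$. If transitions are deterministic and all states are reachable, then $W(P)=S$. Uniformly random actions reach $s\in\mathcal S_h$ with probability at least $A^{-h}w(s)$, so in general
$$H\le W(P)\le\min\{S,2A^{H-1}\}.\tag{3}$$

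We fix $W\in[H,S]$ and study the class of transition functions with $W(P)\le W$. Taking $W=S$ imposes no restriction. Put
$$\kappa=\lceil HS/W\rceil,\qquad \Phi_c=\big(c(\kappa)HWA\big)^{1/3}T^{2/3}+\sqrt{HSAT}.$$

## 4 A Lower Bound

Our instance has about $S/W$ lanes, one of which is entered at random. Each lane is a series of about $H$ small trees, up to a logarithmic factor, and each tree holds an independent bandit problem. There are at most $\kappa$ trees in total, so no switch can usefully serve more than $\kappa$ problems.

**Theorem 1.** *Let $H\ge2$ and $W\le HA^{H-2}$. There is a transition function $P^\circ$ with $W(P^\circ)\le W$ such that the following holds. For every $T$, every cost function $c$, and every algorithm, even one that knows $P^\circ$, some loss sequence gives*
$$R(T)\ge\theta\min\{HT,\Phi_c\},\qquad\text{where } 1/\theta=O(\log(2S)\log(2T)).$$

The proof is in Appendix A. For $W=S$, the hypothesis asks only for a horizon logarithmic in $S$.

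Now let $\mathcal N>0$ be a budget on the number of switches and $\mathcal D>0$ a budget on their total size. Define
$$\Psi=T\sqrt{\frac{HSA}{T}+\frac{HWA}{\mathcal N}+\frac{H^2SA}{\mathcal D}}.$$

**Theorem 2.** *In the setting of Theorem 1, suppose an algorithm meets both budgets in expectation on every loss sequence. Then its worst-case loss regret on $P^\circ$ is $\tilde\Omega(\min\{HT,\Psi\})$.*

The proof is in Appendix B. Up to logarithms, a small average loss regret $\epsilon$ therefore requires $HSA/\epsilon^2$ episodes, $HWA/\epsilon^2$ switches, and $H^2SA/\epsilon^2$ altered states. The next section attains all three at once.

## 5 The Case of a Known Transition Function

**Arranging policies along a line:** A *sweep* is a piecewise constant family of policies $(\pi_x)_{x\in[0,1)}$ such that $x\mapsto\pi_x(s)$ is nondecreasing for every $s$.

**Lemma 1** (cf. [3])**.** *For every $q\in\mathbb C(P)$ there is a sweep with $\int_0^1q^{\pi_x,P}dx=q$.*

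**Sampling first, ordering afterwards:** Let $n=\lceil WA/H\rceil$, let $b\ge1$ be an integer, and put $\tau=nb$. A *tour* of a sweep lasts $\tau$ episodes. Draw $x_1,\dots,x_n$ independently and uniformly from $[0,1)$, viewed as a circle. Visit them in increasing cyclic order starting from $x_1$, and run each $\pi_{x_i}$ for $b$ episodes.

The ordering makes the switches small. It does not change the distribution of the total visit counts, which still behave as they would for independent policies.

**Lemma 2.** *Run a tour of any sweep in an MDP with $W(P)\le W$. Let $q=\int_0^1q^{\pi_x,P}dx$, and let $\nu(s,a)$ be the number of visits to $(s,a)$.*

1. *Including the switch into the tour, there are at most $n$ switches. Their total size is at most $2SA$, and their total cost is at most $3n\,c(\kappa)$.*
2. *Each episode of the tour visits $(s,a)$ with probability $q(s,a)$.*
3. $\sum_{(s,a):\,q(s,a)>0}\mathbb E[\nu(s,a)^2]/q(s,a)\le\tau(SA+3bWA)$.

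Both lemmas are proved in Appendix C.

**Updating the occupancy measure:** Following [1], we call each block of $\tau$ episodes a super-episode, and we perform one mirror descent step per super-episode. Below, $D_{\rm KL}$ is the unnormalized relative entropy, and an estimate with zero denominator is set to zero.

> **Algorithm 1: SWEEP**
>
> **Parameters:** $b=1+\lfloor(c(\kappa)^2T/(HWA))^{1/3}\rfloor$, $\ \iota=\ln(2S^2AT^2)$, $\ \eta=\sqrt{H\iota/(T(SA+3bWA))}$.
>
> **Initialization:** If $\tau>T$, keep one policy throughout. Otherwise let $y_1$ be the constant vector on $\mathcal S\times\mathcal A$ with sum $H$.
>
> **For** $u=1,\dots,U=\lceil T/\tau\rceil$:
>
> *Step 1:* Set $\hat q_u=\arg\min_{q\in\mathbb C(P)}D_{\rm KL}(q\|y_u)$.
>
> *Step 2:* Build a sweep for $\hat q_u$ by Lemma 1 and run a tour of it.
>
> *Step 3:* Let $\hat l_u(s,a)$ be the total loss observed at $(s,a)$ during the tour, divided by $\hat q_u(s,a)$.
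>
> *Step 4:* Set $y_{u+1}=\hat q_u\,e^{-\eta\hat l_u}$, coordinatewise.

**Theorem 3.** *If $P$ is known and $W(P)\le W$, then SWEEP has regret $O(\sqrt\iota\,\Phi_c)$ for every cost function $c$.*

**Theorem 4.** *In the same setting, for any budgets $\mathcal N,\mathcal D>0$, there is a choice of $b$ for which SWEEP always meets both budgets and has loss regret $O(\sqrt\iota\,\Psi)$.*

The proofs are in Appendix D. Together with Theorem 2, they show that there is no trade-off between switching rarely and changing little. For $W=S$, SWEEP has the same order of loss regret and number of switches as SEEDS. The bound on the total size of its switches is smaller by a factor of order $S/H$.

**Remark 1.** Theorem 1 of [1] states the lower bound $\tilde\Omega((\beta HSA)^{1/3}T^{2/3})$ with no condition linking $H$ and $S$. It fails in that generality. Take $H=A=2$, $\beta=1$ and $T=S^3$. By (3) and Theorem 3, every such MDP admits regret $\tilde O(S^2)$, whereas the stated bound is $\tilde\Omega(S^{7/3})$. The argument in [1] adds switching costs across parallel chains, but a single global switch can change all the chains. Our Theorem 1 recovers the stated rate when $S\le HA^{H-2}$.

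## 6 The Case of an Unknown Transition Function

The algorithm SWEEP-UT is given $W$ but not $P$. It uses the parameters of SWEEP, with three changes adapted from [14, 15].

**1. Confidence sets.** Let $N_u(s,a)$ be the larger of $1$ and the number of visits to $(s,a)$ before super-episode $u$. Let $\bar P_u$ be the empirical transition function, taken uniform at unvisited pairs. The set $\mathcal P_u$ contains all transition functions $P'$ with
$$\Big|\sqrt{P'(s'|s,a)}-\sqrt{\bar P_u(s'|s,a)}\Big|\le\sqrt{\iota/N_u(s,a)}\quad\text{for all }(s,a,s').$$

**2. Planning.** Mirror descent runs on triples $(s,a,s')$ with $s'$ in the layer after $s$, and each triple receives the loss $\hat l_u(s,a)$. Step 1 projects onto the set of vectors $q(s,a)P'(s'|s,a)$ with $P'\in\mathcal P_u$ and $q\in\mathbb C(P')$. This set is a polytope, because $\mathcal P_u$ confines each transition probability to an interval. The projection yields $\hat P_u\in\mathcal P_u$ and $\hat q_u\in\mathbb C(\hat P_u)$. Step 2 builds its sweep $(\pi_x)$ from this pair.

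**3. Loss estimates.** Step 3 divides by
$$Q_u(s,a)=\int_0^1\max_{P'\in\mathcal P_u}q^{\pi_x,P'}(s,a)\,dx$$
in place of $\hat q_u(s,a)$.

The true mean occupancy of the tour is $q_u=\int_0^1q^{\pi_x,P}dx$. The next lemma, proved in Appendix E, bounds how much $Q_u$ overestimates it.

**Lemma 3.** *For $(s,a)\in\mathcal S_h\times\mathcal A$, put $\varepsilon=4\iota/N_u(s,a)$ and*
$$\gamma_u(s,a)=\min\big\{S,\ 2H\sqrt{S_{h+1}\varepsilon}+3HS^2\varepsilon\big\}.$$
*If $P\in\mathcal P_u$, then $\sum_{s,a}Q_u(s,a)-H\le3\langle q_u,\gamma_u\rangle$.*

**Theorem 5.** *If $W(P)\le W$, then for every cost function $c$, SWEEP-UT satisfies*
$$R(T)\le\tilde O\Big(\big(c(\kappa)HWA\big)^{1/3}T^{2/3}+HS\sqrt{AT}+S^2A\tau+HS^3A\Big).$$

The proof is in Appendix F. Since $\tau$ grows like $T^{1/3}$, the first term dominates for large $T$ whenever $c\ne0$, and it matches Theorem 1. For the local cost one may simply take $W=S$, so no information about $P$ is needed.

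## 7 The Case of an Individual Transition Function

The bounds above are tight over each class $\{P:W(P)\le W\}$. An individual MDP can be easier, because rare transitions provide side observations while a policy is held. We examine this for the global cost and known $P$.

For $q\in\mathbb C(P)$, draw the actions of a policy independently, with $\Pr[\pi(s)=a]=q(s,a)/q(s)$, or uniformly if $q(s)=0$. Define
$$o_q(s)=\Pr\big[q^{\pi,P}(s)>0\big],\qquad \alpha(P)=\sup_{q\in\mathbb C(P)}\sum_{s:\,q(s)>0}\frac{q(s)}{o_q(s)}.$$
Since $q(s)=\mathbb E\,q^{\pi,P}(s)\le w(s)o_q(s)$, we have $H\le\alpha(P)\le W(P)$. Let $\zeta$ be the smallest positive value of $q^{\pi,P}(s)$ over all $\pi$ and $s$.

**Lemma 4.** *For the global cost, some algorithm has regret*
$$\tilde O\big((\beta H\alpha(P)A)^{1/3}T^{2/3}+\sqrt{H\alpha(P)AT/\zeta}\big).$$

If all transitions between consecutive layers have positive probability, then $\alpha(P)=H$. So an arbitrarily small perturbation of $P$ removes $S$ from the leading term, apart from logarithms. Other patterns of rare transitions lead to a hard combinatorial quantity.

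**Theorem 6.** *Let $G$ be a graph with $A\ge2$ vertices and independence number $\alpha(G)$. One can construct in polynomial time an MDP with $H=2$ and $S=A+2$ whose minimax regret, for the global cost with $\beta=1$ and any $T\ge A^5$, is*
$$\tilde\Theta\big((\alpha(G)A)^{1/3}T^{2/3}\big).$$
*Hence, for every $\epsilon>0$, it is NP-hard to approximate the minimax regret of a given MDP within a factor $S^{1/3-\epsilon}$.*

Both results are proved in Appendix G. For comparison, the domination number that governs feedback graphs [10] can be approximated within a logarithmic factor.

## 8 Conclusion and Future Work

Up to logarithms, the minimax regret depends on the switching cost only through the price of changing $\lceil HS/W\rceil$ states. One sampling scheme minimizes both the number and the total size of the switches.

Several points remain open. We have not optimized the logarithms or the lower-order terms in Theorem 5, and SWEEP-UT takes $W$ as an input. Our lower bound does not cover the very short horizons with $W>HA^{H-2}$. Finally, our switches are small on average, and a hard cap on each individual switch falls outside subadditive costs.

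## A Proof of Theorem 1

We first treat a single bandit problem. In each round $t\le T$, a player picks an arm $X_t\in\{1,\dots,K\}$, where $K\ge2$. The round is then declared active with probability $p\in(0,1]$, independently of everything else. The player sees $\ell_t(X_t)$ only in active rounds. Let $M$ be its number of arm changes, and let $L=\lfloor\log_2T\rfloor+1$.

The following lemma adapts the constructions of [18] and [4].

**Lemma 5.** *For every $\lambda\ge0$, there are random losses $\ell_t\in[0,1]^K$ and a random arm $\chi$ such that every player has*
$$\Gamma:=\mathbb E\Big[p\sum_t\big(\ell_t(X_t)-\ell_t(\chi)\big)+\lambda M\Big]\ge\frac{\min\{pT,\ \sqrt{KpT}+(\lambda K)^{1/3}(pT)^{2/3}\}}{1500L}.$$

*Proof.* We give two constructions and use the better one. In both, $\chi$ is uniform and has its loss lowered by $\epsilon$. Let $\mathbb P_i$ be the law of the observations given $\chi=i$, and $\mathbb P_0$ the law when no arm is lowered. Let $T_i$ count the rounds with $X_t=i$. By the inequalities of Pinsker and Jensen,
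$$\mathbb E\,T_\chi\le\frac T2+T\sqrt{\frac1{2K}\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)}.\tag{4}$$

*Independent losses.* Take independent Bernoulli losses with means $\frac12-\epsilon\mathbf 1\{i=\chi\}$, where $\epsilon=\frac18\min\{1,\sqrt{K/(pT)}\}$. Then $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\epsilon^2p\,\mathbb E_0T_i$. So (4) gives $\mathbb E\,T_\chi\le3T/4$, and
$$\Gamma\ge\tfrac1{32}\min\{pT,\sqrt{KpT}\}.\tag{5}$$

*Multi-scale losses, for $\lambda>0$.* Let
$$r=\big\lceil\max\{K,\ K^{1/3}(pT/\lambda)^{2/3}\}\big\rceil,\qquad\epsilon=\frac{\sqrt{K/r}}{64L}.$$
Let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Put $Z_0=0$ and $Z_t=Z_{\rho(t)}+\xi_t$, where the $\xi_t$ are independent centered Gaussians of variance $1/(128L)$. Let $\ell_t(i)$ be the value
$$Y_t(i)=\tfrac12+Z_t-\epsilon\mathbf 1\{i=\chi\}$$
clipped to $[0,1]$.

Each $Z_t$ is a sum of at most $L$ increments, so Chebyshev's inequality gives $\Pr[|Z_t|>\frac14]\le\frac18$. For $i\ne\chi$, the gap $\ell_t(i)-\ell_t(\chi)$ is nonnegative, and it equals $\epsilon$ when $|Z_t|\le\frac14$. Hence the loss part of $\Gamma$ is nonnegative and is at least $p\epsilon(7T/8-\mathbb E\,T_\chi)$.

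Reveal $O_t=Y_t(X_t)$ in every round, which only helps the player. Condition on the activations and on the player's coins, so that the player is deterministic.

Suppose first that the player always makes fewer than $r$ changes. With $O_0=\frac12$ and $X_0=0$, under $\mathbb P_i$ we have
$$O_t-O_{\rho(t)}=\xi_t-\epsilon\big(\mathbf 1\{X_t=i\}-\mathbf 1\{X_{\rho(t)}=i\}\big).$$
The bracket is nonzero only if arm $i$ is entered or left during $(\rho(t),t]$. Each round lies in at most $L$ of these intervals, at most one of each length. Let $M_i$ count the entries to and exits from arm $i$, so that $\sum_iM_i\le2r$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le64L^2\epsilon^2\,\mathbb E_0M_i.$$
By (4), $\mathbb E\,T_\chi\le5T/8$.

For a general player, apply this bound to the player that imitates it but freezes instead of making the $r$-th change. The two agree when $M<r$, so $\mathbb E\,T_\chi\le5T/8+T\Pr[M\ge r]$. If $\Pr[M\ge r]\le\frac18$, then $\Gamma\ge p\epsilon T/8$. Otherwise $\Gamma\ge\lambda r/8$. By the choice of $r$, both cases give
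$$\Gamma\ge\frac{\min\{pT,(\lambda K)^{1/3}(pT)^{2/3}\}}{512\sqrt2\,L}.\tag{6}$$
The larger of (5) and (6) implies the lemma. ∎

**Lower-bound instance:** Set
$$k=\lfloor W/H\rfloor,\quad m=\lfloor S/W\rfloor,\quad g=1+\lceil\log_Ak\rceil,\quad B=\lfloor(H-1)/g\rfloor.$$
Since $k\le A^{H-2}$, we have $g\le H-1$, and hence $B\ge H/(4g)$.

A *gadget* has $g$ layers, with $\min\{A^i,k\}$ states in its layer $i=0,\dots,g-1$. Its transitions are deterministic and make every state reachable from its first state. The $K=kA$ state-action pairs in its last layer are its *arms*.

A *lane* is a series of $B$ gadgets, padded with single states until it fills layers $1,\dots,H-1$. All arms of a gadget lead to the same next state. Under $P^\circ$, every action at $s_0$ leads to a uniformly random one of $m$ disjoint lanes.

Each layer has at most $km$ states, so there are at most $Hkm\le S$ states. We add unreachable states to make the number exactly $S$. Every lane state has $w(s)=1/m$, so $W(P^\circ)\le Hk\le W$.

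Give the arms of each gadget an independent copy of the losses of Lemma 5, with $p=1/m$ and $\lambda=c(\kappa)/(2\kappa)$. All other losses are zero.

**Lower-bound analysis:** A policy selects one arm in each gadget, through its actions inside that gadget. Its expected loss is $p$ times the sum of the selected arms' losses. Some policy selects the arm $\chi$ in every gadget.

Suppose a switch changes the selected arm in $j\ge1$ gadgets. Its size is at least $j$, and $j\le mB\le\kappa$. By (2), $c(\kappa)\le2\kappa c(j)/j$, so the switch costs at least $\lambda j$.

Within any one gadget, the RL algorithm acts as a player in the game of Lemma 5. A round is active when that gadget's lane is entered, and the player can simulate the other gadgets privately. Summing over the $mB$ gadgets, the regret averaged over the losses is at least
$$\frac{B}{1500L}\min\big\{T,\ \sqrt{mKT}+(\lambda mK)^{1/3}T^{2/3}\big\}.$$
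We have $mK\ge SA/(4H)$ and $\kappa\le2HS/W$, so $\lambda mK\ge c(\kappa)WA/(16H^2)$. Since $B\ge H/(4g)$, the display is $\Omega(\min\{HT,\Phi_c\}/(gL))$. Some fixed loss sequence attains at least this average. ∎

## B Proof of Theorem 2

Let $R^*$ be the algorithm's worst-case loss regret on $P^\circ$, and let $X=HWA$. Theorem 1 with the global cost gives, for every $\beta>0$,
$$R^*+\beta\mathcal N\ge\theta\min\{HT,(\beta X)^{1/3}T^{2/3}\}.$$
Take $r=\min\{HT,\ T\sqrt{\theta X/(2\mathcal N)}\}$ and $\beta=r^3/(XT^2)$. The right side equals $\theta r$, and $\beta\mathcal N\le\theta r/2$. Hence $R^*\ge\theta r/2$.

The local cost gives the same conclusion with $(X,\mathcal N)$ replaced by $(H^2SA,\mathcal D)$. The cost $c=0$ gives $R^*\ge\theta\min\{HT,\sqrt{HSAT}\}$. The largest of these three bounds is $\tilde\Omega(\min\{HT,\Psi\})$. ∎

## C Proofs of Lemma 1 and Lemma 2

**Proof of Lemma 1.** We build the sweep one layer at a time. Suppose it is defined, with the required integrals, on the layers before $h$. For $s\in\mathcal S_h$, the function $f(x)=q^{\pi_x,P}(s)$ is then determined and piecewise constant. By (1), $\int_0^1f=q(s)$.

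Choose $0=z_0\le z_1\le\dots\le z_A=1$ with $\int_{z_{a-1}}^{z_a}f=q(s,a)$, and set $\pi_x(s)=a$ on $[z_{a-1},z_a)$. Then $\pi_x(s)$ is nondecreasing and $\int_0^1q^{\pi_x,P}(s,a)\,dx=q(s,a)$. ∎

**Proof of Lemma 2.** *Part 1.* During one turn around the circle, the action at each state changes at most $A$ times. The switch into the tour has size at most $S$, so the total size is at most $2SA$. By (2), the total cost is at most $(n+2SA/\kappa)c(\kappa)$. Finally, $SA/\kappa\le WA/H\le n$.

*Part 2.* Condition on the differences $x_i-x_1$ modulo $1$, which are independent of $x_1$. The $j$-th point visited is then $x_1$ plus a constant modulo $1$, so it is uniform.

*Part 3.* Fix $(s,a)$ and abbreviate $q=q(s,a)$. Given the points, $\nu(s,a)$ is a sum of independent indicators with mean $\mu=b\sum_iq^{\pi_{x_i},P}(s,a)$. This sum does not depend on the order of the points. The terms $q^{\pi_{x_i},P}(s,a)$ are independent, have mean $q$, and lie in $[0,w(s)]$. Therefore
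$$\mathbb E\,\nu(s,a)^2\le\mathbb E\mu+(\mathbb E\mu)^2+\operatorname{Var}\mu\le\tau q+\tau^2q^2+\tau b\,w(s)q.$$
Dividing by $q$ and summing gives at most $\tau(SA+\tau H+bWA)$. It remains to note that $\tau H=nbH\le2bWA$. ∎

## D Proofs of Theorem 3 and Theorem 4

We use the standard mirror descent bound, in the following form.

**Lemma 6.** *Let $\mathcal K_1,\dots,\mathcal K_V$ be compact convex subsets of $\{q\in[0,1]^J:\sum_iq_i=H\}$, all containing $q^*$. Let $y_1\equiv H/J$, $\hat q_u=\arg\min_{q\in\mathcal K_u}D_{\rm KL}(q\|y_u)$, and $y_{u+1}=\hat q_ue^{-\eta\hat l_u}$, where $\hat l_u\ge0$. Then*
$$\sum_{u\le V}\langle\hat q_u-q^*,\hat l_u\rangle\le\frac{H\ln J}\eta+\frac\eta2\sum_{u\le V}\langle\hat q_u,\hat l_u^{\,2}\rangle.$$

*Proof.* Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
$$D_{\rm KL}(q^*\|y_{u+1})-D_{\rm KL}(q^*\|\hat q_u)=\eta\langle q^*,\hat l_u\rangle+\langle\hat q_u,e^{-\eta\hat l_u}-1\rangle\le\eta\langle q^*-\hat q_u,\hat l_u\rangle+\frac{\eta^2}2\langle\hat q_u,\hat l_u^{\,2}\rangle.$$
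The Pythagorean inequality for the projection gives $D_{\rm KL}(q^*\|\hat q_u)\le D_{\rm KL}(q^*\|y_u)$. Now telescope and use $D_{\rm KL}(q^*\|y_1)\le H\ln J$. ∎

Let $b\ge1$ be any integer. If $\tau>T$, there are no switches and $2bWA>HT$, so the bound (7) below holds trivially.

Otherwise $U\tau\le2T$. Complete the last tour with fictitious episodes of zero loss. Let $l_{[u]}$ be the sum of the loss functions in super-episode $u$, and let $\mathbb E_u$ denote expectation given the earlier super-episodes. Let $q^*$ be the occupancy measure of the best fixed policy.

**Step-1 (Switching costs):** By Lemma 2(1), there are at most $nU\le2T/b$ switches. Their total size is at most $2SAU\le4HST/(Wb)$, and their total cost is at most $6c(\kappa)T/b$.

**Step-2 (Loss regret):** By Lemma 2(2), the expected loss of tour $u$ is $\langle\hat q_u,l_{[u]}\rangle$. Moreover, $\mathbb E_u\hat l_u=l_{[u]}$ wherever $\hat q_u>0$, and $\hat l_u=0$ elsewhere. Hence
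$$R_{\rm loss}(T)\le\mathbb E\sum_u\langle\hat q_u-q^*,\hat l_u\rangle.$$
The loss observed at a pair is at most its number of visits, so Lemma 2(3) gives $\mathbb E_u\langle\hat q_u,\hat l_u^{\,2}\rangle\le\tau(SA+3bWA)$. By Lemma 6,
$$R_{\rm loss}(T)\le\frac{H\iota}\eta+\eta T(SA+3bWA)=2\sqrt{H\iota T(SA+3bWA)}.\tag{7}$$

**Step-3 (Choosing $b$):** For Theorem 3, let $b_0=(c(\kappa)^2T/(HWA))^{1/3}$, so that $b_0<b\le1+b_0$. Since $W\le S$, the bound (7) is $O(\sqrt\iota\,\Phi_c)$. The switching cost is at most $6(c(\kappa)HWA)^{1/3}T^{2/3}$.

For Theorem 4, take $b=\lceil\max\{2T/\mathcal N,\ 4HST/(W\mathcal D)\}\rceil$. Step-1 shows that both budgets hold, and (7) is $O(\sqrt\iota\,\Psi)$. ∎

## E Proof of Lemma 3

The proof uses a recursion with the factor $1+1/H$, a device from [19]. Fix a policy $\pi$. For $s\in\mathcal S_h$, define
$$F(s)=\sum_{z\in\mathcal S}\max_{P'\in\mathcal P_u}\Pr{}^{\pi,P'}[\text{visit }z\mid\text{start at }s],\qquad\Delta(s)=F(s)-(H-h),$$
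and put $F(s_H)=\Delta(s_H)=0$. Then $0\le\Delta\le S$.

Let $a=\pi(s)$, $\varepsilon=4\iota/N_u(s,a)$, and $P^+(s')=(\sqrt{P(s'|s,a)}+\sqrt\varepsilon)^2$ for $s'$ in layer $h+1$. Since $P\in\mathcal P_u$, every $P'\in\mathcal P_u$ satisfies $P'(s'|s,a)\le P^+(s')$. Conditioning on the first transition gives $F(s)\le1+\sum_{s'}P^+(s')F(s')$. Equivalently,
$$\Delta(s)\le(H-h-1)\Big(\sum_{s'}P^+(s')-1\Big)+\sum_{s'}P^+(s')\Delta(s').$$

The Cauchy–Schwarz and AM–GM inequalities give, respectively,
$$\sum_{s'}P^+(s')-1\le2\sqrt{S_{h+1}\varepsilon}+S\varepsilon,\qquad P^+(s')\le\big(1+\tfrac1H\big)P(s'|s,a)+(H+1)\varepsilon.$$
Substituting these bounds and using $0\le\Delta\le S$, we obtain
$$\Delta(s)\le\gamma_u(s,a)+\big(1+\tfrac1H\big)\sum_{s'}P(s'|s,a)\Delta(s').$$

Since $(1+1/H)^H\le3$, unrolling gives $\Delta(s_0)\le3\langle q^{\pi,P},\gamma_u\rangle$. By definition, $\Delta(s_0)=\sum_{s,a}\max_{P'\in\mathcal P_u}q^{\pi,P'}(s,a)-H$. Take $\pi=\pi_x$ and integrate over $x$. ∎

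## F Proof of Theorem 5

We keep the notation of Appendix D. As there, we may assume $\tau\le T$.

**Step-1 (Switching costs):** Lemma 2 holds for every sweep, so the total cost is again at most $6c(\kappa)T/b$.

**Step-2 (Loss regret):**

*Step-2-i (Confidence sets).* Let $\bar p$ be the average of $N$ independent Bernoulli($p$) variables. The Chernoff bound and the inequality $\mathrm{kl}(x\|p)\ge(\sqrt x-\sqrt p)^2$ give
$$\Pr\big[|\sqrt{\bar p}-\sqrt p|>\sqrt{\iota/N}\big]\le2e^{-\iota}.$$
The successive transitions out of each pair can be generated in advance as an i.i.d. sequence. At unvisited pairs, the constraint defining $\mathcal P_u$ is vacuous.

Let $\mathcal G_u$ be the event that $P\in\mathcal P_v$ for all $v\le u$. It is determined before super-episode $u$. A union bound over at most $S^2A$ triples and $T$ sample sizes gives $\Pr[\mathcal G_U]\ge1-1/T$. So the super-episodes in which $\mathcal G_u$ fails contribute at most $H$ to the expected loss regret.

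*Step-2-ii (Bias).* On $\mathcal G_u$, we have $Q_u\ge\max\{q_u,\hat q_u\}$. By Lemma 2(2), $\mathbb E_u\hat l_u=(q_u/Q_u)\,l_{[u]}\le l_{[u]}$. Therefore
$$\langle q_u-q^*,l_{[u]}\rangle-\mathbb E_u\langle\hat q_u-q^*,\hat l_u\rangle\le\sum_{s,a}l_{[u]}\frac{q_u}{Q_u}(Q_u-\hat q_u)\le\tau\Big(\sum_{s,a}Q_u-H\Big).$$
By Lemma 3, the right side is at most $3\tau\langle q_u,\gamma_u\rangle=3\,\mathbb E_u\langle\nu_u,\gamma_u\rangle$, where $\nu_u$ counts the visits during tour $u$.

*Step-2-iii (Mirror descent).* On $\mathcal G_u$, we have $\hat q_u/Q_u^2\le1/q_u$ wherever $q_u>0$, and the other pairs are not visited. So Lemma 2(3) again gives $\mathbb E_u\langle\hat q_u,\hat l_u^{\,2}\rangle\le\tau(SA+3bWA)$.

The indices $u$ for which $\mathcal G_u$ holds form an initial segment, and on it the vector $q^*(s,a)P(s'|s,a)$ is feasible. Apply Lemma 6 to this segment on each sample path, with $J\le S^2A$. It follows that $\mathbb E\sum_u\mathbf 1_{\mathcal G_u}\langle\hat q_u-q^*,\hat l_u\rangle$ is at most the right side of (7).

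*Step-2-iv (Summing the bias).* Fix $(s,a)$ in layer $h$, and let $N(s,a)$ be its total number of visits. Its first $2\tau$ visits contribute at most $2\tau S$ to $\sum_u\langle\nu_u,\gamma_u\rangle$. At its $j$-th visit with $j>2\tau$, we have $N_u(s,a)\ge j-\tau\ge j/2$. These later visits contribute
$$O\big(H\sqrt{S_{h+1}\iota N(s,a)}+HS^2\iota^2\big).$$
Within layer $h$, we have $\sum_{s,a}\sqrt{N(s,a)}\le\sqrt{2S_hAT}$. Also $\sum_h\sqrt{S_hS_{h+1}}\le S$. Hence
$$\sum_u\langle\nu_u,\gamma_u\rangle=O\big(HS\sqrt{AT\iota}+S^2A\tau+HS^3A\iota^2\big).$$

**Step-3 (Conclusion):** Add these bounds and substitute $b$ as in Appendix D. ∎

## G Proofs of Lemma 4 and Theorem 6

**Proof of Lemma 4.** Let $b=1+\lfloor(\beta^2T/(H\alpha(P)A))^{1/3}\rfloor$. If $b>T$, the claimed bound is at least of order $HT$, and a fixed policy suffices.

Otherwise, run mirror descent on $\mathbb C(P)$ with super-episodes of length $b$. Given the iterate $q$, draw a policy $\pi$ with independent actions as in Sec. 7, and hold it for the whole super-episode. When $q(s,a)>0$, put $\sigma(s,a)=o_q(s)\,q(s,a)/q(s)$ and
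$$\hat l(s,a)=\frac{\text{total loss observed at }(s,a)}{q^{\pi,P}(s)\,\sigma(s,a)}.$$
Set $\hat l(s,a)=0$ otherwise.

The value $q^{\pi,P}(s)$ depends only on the actions in earlier layers. So the event $\{q^{\pi,P}(s)>0,\ \pi(s)=a\}$ has probability $\sigma(s,a)$. Given a policy in this event, the number of visits to $(s,a)$ is binomial with parameters $b$ and $q^{\pi,P}(s)\ge\zeta$. Thus $\hat l(s,a)$ is unbiased, and
$$\mathbb E\,\hat l(s,a)^2\le\frac{b^2+b/\zeta}{\sigma(s,a)}.$$
It follows that $\mathbb E\langle q,\hat l^{\,2}\rangle\le\alpha(P)A(b^2+b/\zeta)$. As in Appendix D, Lemma 6 with the best $\eta$ gives
$$R(T)\le2\sqrt{H\iota T\alpha(P)A(b+1/\zeta)}+\beta T/b.$$
Substituting $b$ proves the lemma. ∎

**Proof of Theorem 6.** Identify the vertices of $G$ with $\mathcal A$. Layer $1$ consists of the vertices and one extra state $\star$. Action $i$ at $s_0$ leads to vertex $i$ with probability $\frac12$, to each neighbor of $i$ with probability $\frac1{2A}$, and to $\star$ otherwise. Every action reaches $\star$ with probability at least $\frac1{2A}$, so $\zeta\ge\frac1{2A}$.

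**Step-1 (Upper bound):** Given $q\in\mathbb C(P)$, let $p_i=q(s_0,i)$. For a vertex $j$, the probability $o_q(j)$ is the sum of $p_i$ over $j$ and its neighbors. Hence $q(j)\le p_j/2+o_q(j)/(2A)$.

We use the inequality $\sum_{j:\,p_j>0}p_j/o_q(j)\le\alpha(G)$ from [20]. To verify it, give each vertex $j$ an independent exponential clock of rate $p_j$. The vertices that ring before all their neighbors form an independent set, and its expected size is this sum.

The states $s_0$ and $\star$ contribute at most $\frac32$ to $\alpha(P)$, so $\alpha(P)\le2+\alpha(G)/2$. Lemma 4 gives regret
$$\tilde O\big((\alpha(G)A)^{1/3}T^{2/3}+A\sqrt{\alpha(G)T}\big).$$
Since $\alpha(G)\le A$, the first term dominates when $T\ge A^5$.

**Step-2 (Lower bound):** Let $I$ be a maximum independent set. Put the losses of Lemma 5, with $p=\lambda=1$, on the $K=\alpha(G)A$ pairs in $I\times\mathcal A$. Give loss $0$ to $(s_0,i)$ for $i\in I$, and loss $1$ to every other pair. The policy that aims at the pair $\chi$ has expected loss $\frac12+\frac12\ell_t(\chi)$.

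Call episode $t$ *good* if $i=\pi_t(s_0)$ belongs to $I$, and *bad* otherwise. A bandit player can simulate any RL algorithm as follows.

- In a good episode, it pulls $X_t=(i,\pi_t(i))$. No other state of $I$ can be reached, so this supplies all the feedback needed. The episode's regret is $\frac12(\ell_t(X_t)-\ell_t(\chi))$.
- In a bad episode, it first samples the next state $j$. If $j\in I$, which has probability at most $\frac12$, it pulls $(j,\pi_t(j))$. Otherwise it repeats its last arm, or pulls any arm if $t=1$. The episode's expected loss is at least $\frac32$, so its regret is at least $\frac12+\frac12(\ell_t(X_t)-\ell_t(\chi))$.

In a good episode, the arm changes only if the policy changes. So $\mathbb E M$ is at most the expected number of policy switches plus half the expected number of bad episodes. The regret averaged over the losses is therefore at least
$$\tfrac12\,\mathbb E\sum_t\big(\ell_t(X_t)-\ell_t(\chi)\big)+\mathbb E M\ge\Gamma/2.$$
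Since $K\le T$, Lemma 5 shows that this is $\tilde\Omega((\alpha(G)A)^{1/3}T^{2/3})$.

**Step-3 (Hardness):** Zuckerman [21] proved that, for every $\delta>0$, it is NP-hard to approximate the independence number of an $A$-vertex graph within a factor $A^{1-\delta}$. Take $T=A^5$. An $S^{1/3-\epsilon}$-approximation of the minimax regret would determine $\alpha(G)$ within a factor $\tilde O(A^{1-3\epsilon})$. Computing such an approximation is therefore NP-hard. ∎
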